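# How small can the locality level of the integrated local depth be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical Integrated Dual Local Depth based on $k\ge2$ neighbors among $n$ observations, when the locality level $\beta=k/n$ tends to zero. For uniform directions and a smooth, positive, sufficiently decaying density on $\mathbb R^d$, the population depth of a fixed point is $\frac12-\frac12\beta^2H(x)+O(\beta^3)$. For $2\le d\le5$, the centered and rescaled empirical depth converges to $H(x)$ in mean square if and only if $k/n^{(5-d)/(7-d)}\to\infty$. For $d\ge6$, two neighbors suffice. They also suffice for Gaussian functional data with Gaussian directions, at Cameron–Martin shifts of the mean. At or below the threshold, if $H$ is not constant, some fixed pair of points is misordered with probability bounded away from zero; we leave this last statement open for $d=4$ and $1\ll k\ll n^{1/3}$. We also find how many random directions are needed to retain mean square convergence.

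## 1 Introduction

A depth measure is used mainly through the order that it induces: one selects the deepest observations, or compares the depths of two points. Local depths adapt this order to multimodal data by looking only at a neighborhood of each point. Smaller neighborhoods show finer features but contain fewer observations, so it is natural to ask how small they can be.

Agostinelli and Romanazzi [1] localized the simplicial and half-space depths with neighborhoods of fixed size. Francisci et al. [5] showed that depths of this kind, suitably scaled, recover the density as the size shrinks. Paindaveine and Van Bever [9] used neighborhoods of fixed probability $\beta$, and proved that their depth tends to a constant as $\beta\to0$ wherever the density is positive and continuous. Wang et al. [10] stabilize the latter depth by averaging over $\beta$.

Fernandez-Piana and Svarc [4] combined the univariate depth of [9] with the projection method of Cuevas and Fraiman [3], obtaining the Integrated Dual Local Depth (IDLD). Their consistency theorems concern fixed $\beta$. From the degenerate limit in [9], they conclude that the IDLD does not capture centrality when $\beta$ is near zero.

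Our aim is to determine how far $\beta$ can be lowered. Under our assumptions the population depths of two points differ by a term of order $\beta^2$, and the question is whether the sample resolves it. The error bound in [4] has order $\beta^{-2}n^{-1/2}$, which is sufficient when $k=n\beta\gg n^{7/8}$. In a single projection, signal exceeds noise only when $k\gg n^{2/3}$. Integrating over directions does better. For uniform directions and smooth, positive, decaying densities, the exact conditions for mean square estimation of the second order term at a fixed point are as follows.

| Dimension | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|
| Neighbors | $k\gg n^{3/5}$ | $k\gg n^{1/2}$ | $k\gg n^{1/3}$ | $k\to\infty$ | $k\ge2$ |

Thus, from dimension six on, it is enough to record for which proportion of directions the two nearest projected observations lie on opposite sides of the point.

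That averaging can make a nearest neighbor statistic consistent is an old idea. Kozachenko and Leonenko [8] average over sample points, and Hall and Samworth [6] study averages over resamples. Here both the point and the sample are fixed, and only the direction varies. The main step is a covariance bound for two directions whose leading term decays like the sixth power of the angle between them. The lower bounds come from nearly collinear pairs and nearly coplanar triples of observations. We use Hoeffding's decomposition idea [7] and inequalities of Witsenhausen [11] and Bonami [2].

Section 2 fixes the framework. Section 3 gives the thresholds, Section 4 the lower bounds for the ordering, and Section 5 the required number of directions. Section 6 lists what remains open. Proofs are deferred to the Appendix.

## 2 General Framework and Definitions

Let $F$ be a continuous distribution function and $\beta\in(0,1)$. Given $z$, take the least $\lambda$ with $F(z+\lambda)-F(z-\lambda)=\beta$, and put
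$$LD^\beta(z,F)=\frac2{\beta^2}\big(F(z+\lambda)-F(z)\big)\big(F(z)-F(z-\lambda)\big).$$

**Definition 1** ([4]). Let $X$ have law $P$ on a Banach space $\mathbb E$, let $Q$ be a probability measure on the dual, and let $F_f$ be the distribution function of $f(X)$. Then
$$IDLD^\beta(x,P)=\int LD^\beta(f(x),F_f)\,dQ(f).$$

We work in one of two settings.

**(M) Multivariate data.** $\mathbb E=\mathbb R^d$ with $d\ge2$, and $Q$ is uniform on the unit sphere. $P$ has a positive $C^2$ density $p$ which, together with its first and second derivatives, is $O((1+|y|)^{-d-1})$. Every point is called *admissible*.

**(F) Functional data.** $\mathbb E$ is a separable Hilbert space of dimension $d=\infty$. $P$ is Gaussian with mean $\mu$ and injective covariance $\Sigma$, and $Q$ is centered Gaussian with injective covariance. The admissible points are those of $\mu+\Sigma^{1/2}\mathbb E$.

Setting (M) includes all finite mixtures of nondegenerate normal laws. Let $g_f$ be the density of $f(X)$, and define
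$$\kappa_f(x)=\frac{g_f'(f(x))}{4g_f(f(x))^2},\qquad H(x)=\int\kappa_f(x)^2\,dQ(f).$$

**Proposition 1.** *Under (M) or (F), at each admissible point,*
$$IDLD^\beta(x,P)=\tfrac12-\tfrac12\beta^2H(x)+O(\beta^3).$$

Hence $x$ is deeper than $x'$ for all small $\beta$ whenever $H(x)<H(x')$.

**Remark 1.** If $P$ is Gaussian and $z_f$ is the standardized value of $f(x)$, then $H(x)=\frac\pi8\int z_f^2e^{z_f^2}\,dQ(f)$. This increases strictly along admissible rays from the mean, so the second order term does measure centrality.

## 3 Empirical Version and Asymptotic Results

Let $X_1,\dots,X_n$ be a random sample from $P$. From now on,
$$k=k_n\ge2,\qquad \beta=k/n\to0 .$$
As in Remark 4 of [4], the empirical neighborhood of $f(x)$ is the closed interval containing the $k$ nearest projected observations, and we count all $k$ of them. Let $W_f$ be the set of their indices. If $k_+$ lie to the right and $k_-$ to the left, the empirical univariate depth is $2k_+k_-/k^2$. Its integral over $Q$ is the empirical IDLD, which we denote by $D_n(x)$.

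Write $s_i=\operatorname{sgn}f(X_i-x)$ and
$$Z_f=(k_+-k_-)^2-k=\sum_{i\ne j\in W_f}s_is_j,\qquad T(x)=\int Z_f\,dQ(f).$$
Then $D_n(x)=\frac{k-1}{2k}-\frac{T(x)}{2k^2}$.

**Definition 2.** Put
$$\tau=\frac{(k-1)k(k+1)(k+2)}{(n+1)(n+2)},\qquad H_n(x)=\frac{T(x)}\tau=\frac{2k^2}{\tau}\Big(\frac{k-1}{2k}-D_n(x)\Big).$$
For finite $d$, put $\Gamma_n=k\beta^{(5-d)/2}$.

Note that $\tau\asymp k^2\beta^2$, and that $H_n$ orders points in exactly the reverse way to $D_n$. Lemma 2 below gives $EH_n(x)=H(x)+O(\beta)$.

**Theorem 1.** *Let $x$ be admissible.*

*(a) Under (M) with $2\le d\le5$, we have $E(H_n(x)-H(x))^2\to0$ if and only if $\Gamma_n\to\infty$, that is, $k/n^{(5-d)/(7-d)}\to\infty$.*

*(b) Under (M) with $d\ge6$, and under (F), we have $E(H_n(x)-H(x))^2\to0$ with no further condition on $k$.*

The following consequence is immediate.

**Corollary 1.** *In the cases of convergence in Theorem 1, $\mathbb P(D_n(x)>D_n(x'))\to1$ for all admissible $x,x'$ with $H(x)<H(x')$.*

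**Remark 2.** Under (M), the same cases allow us to rank the sample. Compute the depth of each $X_i$ from the other observations. Conditioning on $X_i$ and using dominated convergence, the resulting estimate of $H(X_i)$ is consistent in probability. Hence the expected proportion of pairs that are strictly ordered by $H$ and misordered by these depths tends to zero.

## 4 Lower Bounds for the Ordering

Mean square convergence could fail merely because of rare samples. The next result shows that the ordering itself breaks down.

**Theorem 2.** *Assume (M), $2\le d\le5$ and $\sup_n\Gamma_n<\infty$. If $d=4$, assume also that $k$ is bounded or that $\inf_n\Gamma_n>0$. For $x\ne x'$ there is $c>0$ such that, for large $n$, each of the two events*
$$\pm\Big[\big(H_n(x)-H_n(x')\big)-\big(H(x)-H(x')\big)\Big]\ge c/\Gamma_n$$
*has probability at least $c$. The constant can be chosen locally uniformly in $(x,x')$.*

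**Corollary 2.** *Make the assumptions of Theorem 2.*

*(a) If $\Gamma_n\to0$, then $\liminf_n\mathbb P(D_n(x)<D_n(x'))>0$ for all $x\ne x'$.*

*(b) If $H$ is not constant, there are $x,x'$ with $H(x)<H(x')$ and $\liminf_n\mathbb P(D_n(x)<D_n(x'))>0$.*

In particular, consider the standard normal law on $\mathbb R^d$, $d\ge2$. A fixed number $k\ge2$ of neighbors consistently orders every pair of points with different norms if and only if $d\ge6$.

## 5 Numerical Considerations

In practice $Q$ is replaced by $m=m_n$ independent draws from it, independent of the data. Let $H_{n,m}$ be the resulting version of $H_n$.

**Theorem 3.** *Assume (M) or (F), and let $x$ be admissible. There is $c>0$ such that, for large $n$,*
$$E(H_{n,m}(x)-H(x))^2\ge c\,\frac{n^4}{mk^6}.$$
*If $m\to\infty$, the left side tends to zero if and only if $E(H_n(x)-H(x))^2\to0$ and $mk^6/n^4\to\infty$.*

The gain in Theorem 1 therefore has a computational price. With two neighbors one needs $m\gg n^4$ independent directions. With a fixed number of directions, such as the 500 used in [4], the mean square error diverges when $k\ll n^{2/3}$.

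## 6 Concluding Remarks

Under (M), the IDLD retains an estimable ordering at locality levels where each single projection is dominated by noise, and Theorem 1 gives the exact range for mean square convergence.

Three questions remain open. For $d=4$ and $1\ll k\ll n^{1/3}$, we prove failure in mean square but not failure of the ordering. Our results are pointwise, so they do not give consistency of the maximizer of $D_n$. Finally, the admissible points in (F) form a $P$-null set, so the ranking of sample curves is not covered.

## 7 Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $k$ or the directions. Under (M) they are locally uniform in the points considered. Ties have probability zero and are ignored.

### 7.1 Preliminary results

Fix an admissible $x$. Rescaling $f$ changes neither $Z_f$ nor $\kappa_f$, so under (F) we normalize $f(X)$ to have variance one. Let $U=f(X-x)$. A tilde marks the corresponding objects for a second direction $\tilde f$.

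**Lemma 1.** *There is a function $\phi(f,\tilde f)\in(0,1]$, defined almost everywhere, with the following properties.*

1. *The density $g$ of $U$ satisfies $g(0)\ge c$ and $|g|,|g'|,|g''|\le C$.*
2. *The density $q$ of $(U,\tilde U)$ satisfies $|\partial_1^i\partial_2^jq|\le C\phi^{-1-i-j}$ for $i,j\in\{0,1\}$.*
3. *$Q\otimes Q(\phi\le t)\le Ct^\nu$, where $\nu=\min(d-1,5)$.*

*Proof.* Let $\phi=\sin\vartheta$. Under (M), $\vartheta$ is the angle between $f$ and $\tilde f$. Under (F), it is the angle between $\xi=\Sigma^{1/2}f$ and $\tilde\xi=\Sigma^{1/2}\tilde f$.

Under (M), the orthogonal marginals of dimensions one and two have uniformly bounded derivatives up to order two. Positivity of $p$ near $x$ gives $g(0)\ge c$. Under (F), $U$ is normal with variance one and mean bounded by $|\Sigma^{-1/2}(x-\mu)|$. This proves 1.

In both settings $\tilde U=U\cos\vartheta+U^\perp\sin\vartheta$, where the density of $(U,U^\perp)$ has uniformly bounded derivatives up to order two. A change of variables proves 2.

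Under (M), $\vartheta$ has density proportional to $\sin^{d-2}\vartheta$, which gives 3. Under (F), take $\xi,\tilde\xi$ before normalization. They are independent centered Gaussian vectors with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The span of the first 14 eigenvectors contains a 13-dimensional subspace orthogonal to $\xi$. Hence
$$E\operatorname{dist}(\tilde\xi,\mathbb R\xi)^{-12}\le\lambda_{14}^{-6}E(\chi^2_{13})^{-6}<\infty.$$
Since $\phi=\operatorname{dist}(\tilde\xi,\mathbb R\xi)/|\tilde\xi|$, the Cauchy–Schwarz inequality gives $E\phi^{-6}<\infty$, and 3 follows. ∎

Let $\psi(t)=\mathbb P(|U|\le t)$, $A=\psi(|U|)$ and $s=\operatorname{sgn}U$. Then $A$ is uniform on $[0,1]$, and $W_f$ indexes the $k$ smallest $A_i$. There is a constant $z_0\in(0,\frac12]$ such that $c\le(\psi^{-1})'\le C$ on $[0,z_0]$.

Taylor's formula gives $\psi(t)=2g(0)t+O(t^3)$ and $E[s1\{|U|\le t\}]=g'(0)t^2+O(t^3)$. Therefore, uniformly in $f$ and $z\in[0,1]$,
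$$a(z):=E[s1\{A\le z\}]=\kappa_fz^2+O(z^3).\tag{1}$$

Let $R\le z_0$. Since $|g(t)-g(-t)|\le Ct$, we have $|a'|\le CR$ on $[0,R]$. Now weight the law of $(A,\tilde A)$ by $1$, $s$, $\tilde s$ or $s\tilde s$. On $[0,R]^2$, the resulting signed measures have densities bounded in absolute value by, respectively,
$$C\phi^{-1},\qquad CR\phi^{-2},\qquad CR\phi^{-2},\qquad CR^2\phi^{-3}.\tag{2}$$
Indeed, up to a bounded Jacobian, each density is a signed sum of the four values $q(\pm t,\pm\tilde t)$. Each sign in the weight produces a difference in the corresponding variable, and Lemma 1 applies.

We also use that the $j$-th smallest of $n'$ independent uniform variables has $l$-th moment
$$\frac{j(j+1)\cdots(j+l-1)}{(n'+1)\cdots(n'+l)},\tag{3}$$
and that a sum of two consecutive spacings has the law of the second smallest.

*Proof of Proposition 1.* The two halves of the neighborhood have masses $(\beta\pm a(\beta))/2$. Thus $LD^\beta=\frac12-a(\beta)^2/(2\beta^2)$, and (1) applies. ∎

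**Lemma 2.** *Uniformly in $f$,*
$$EZ_f=\tau(\kappa_f^2+O(\beta)),\qquad EZ_f^2\le C(k^2+\tau^2),\qquad \operatorname{Var}Z_f\ge ck^2.$$

*Proof.* Let $\zeta$ be the $(k+1)$-th smallest $A_i$. Given $\zeta$ and $W_f$, the signs indexed by $W_f$ are independent with mean $b=a(\zeta)/\zeta=\kappa_f\zeta+O(\zeta^2)$. Hence $E[Z_f\mid\zeta]=k(k-1)b^2$ and
$$\operatorname{Var}(Z_f\mid\zeta)=2k(k-1)(1-b^2)^2+4k(k-1)^2b^2(1-b^2).$$
By (3), $k(k-1)E\zeta^2=\tau$ and $E\zeta^l\le C_l\beta^l$. The claims follow, using $k^3\beta^2\le k^2+k^4\beta^4$. ∎

### 7.2 Decorrelation of directions and consistency

**Lemma 3.** *Let $\epsilon=\min(1,\beta/\phi)$. Then*
$$\big|E[Z_fZ_{\tilde f}]-\tau^2\kappa_f^2\kappa_{\tilde f}^2\big|\le C\big(\tau^2\epsilon+\tau k\epsilon^3+k^2\epsilon^6\big).$$

*Proof.* If $\epsilon=1$, use Lemma 2 and the Cauchy–Schwarz inequality. Assume then that $\beta\le\epsilon=\beta/\phi<1$. Let $I_{ij}=1\{i,j\in W_f\}$ and $(n)_l=n(n-1)\cdots(n-l+1)$. By exchangeability,
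$$\begin{aligned}E[Z_fZ_{\tilde f}]={}&(n)_4E[s_1s_2\tilde s_3\tilde s_4I_{12}\tilde I_{34}]+4(n)_3E[s_1\tilde s_1s_2\tilde s_3I_{12}\tilde I_{13}]\\&+2(n)_2E[s_1\tilde s_1s_2\tilde s_2I_{12}\tilde I_{12}].\end{aligned}\tag{4}$$
In each term, call the displayed indices *marked*, and condition on the unmarked observations.

*Step 1: splitting the indicators.* Let $\rho$ and $\rho_-$ be the $(k-1)$-th and $(k-3)$-th smallest unmarked $A_i$, with $\rho_-=0$ if $k\le3$.

Let $L$ be a set of marked indices other than $1,2$. Write $I(L)$ for the value of $I_{12}$ after deleting the marked observations outside $\{1,2\}\cup L$, and put
$$I^L=\sum_{L'\subset L}(-1)^{|L\setminus L'|}I(L').$$
Then $I_{12}=\sum_LI^L$, $|I^L|\le4$, and $I^\emptyset=1\{\max(A_1,A_2)<\rho\}$. Moreover:

(i) $I^L$ depends on the marked observations only through the $A_i$ with $i\in\{1,2\}\cup L$, and it vanishes unless all of these are at most $\rho$.

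(ii) If $L\ne\emptyset$, then $I^L$ vanishes unless $A_1$ or $A_2$ lies in $[\rho_-,\rho]$.

For (i), note that every $I(L')$ vanishes if $\max(A_1,A_2)>\rho$. Otherwise, deleting an observation with $A_i>\rho$ changes nothing, so the alternating sum cancels. For (ii), note that every $I(L')$ equals one if $\max(A_1,A_2)<\rho_-$.

Split the second indicator in the same way into terms $\tilde I^{\tilde L}$, where $\tilde L$ consists of marked indices other than its two subscripts.

*Step 2: the error terms.* Put $R=\max(\rho,\tilde\rho)$ and $\gamma=\max(\rho-\rho_-,\tilde\rho-\tilde\rho_-)$. By (3), $\|R\|_l\le C_l\beta$ and $\|\gamma\|_l\le C_l/n$ for every $l$. The event $R>z_0$ has probability at most $Ce^{-cn}$. Its contribution is $O(\tau^2\beta)$, because $\tau^2\beta\ge cn^{-5}$.

On $R\le z_0$, fix $L,\tilde L$ and integrate over the marked observations, absorbing their signs into their laws. There are three kinds of index.

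| Index | Bound on its total variation | Bound times $n$, at $R=\beta$ |
|---|---|---|
| one sign, not in $L\cup\tilde L$ | $CR^2$ | $Ck\beta$ |
| one sign, in $L\cup\tilde L$ | $CR^3\phi^{-2}$ | $Ck\epsilon^2$ |
| both signs | $CR^4\phi^{-3}$ | $Ck\epsilon^3$ |

In the first row, (i) shows that only one coordinate matters, so we integrate against $a'$ or $\tilde a'$ on $[0,R]$. The other rows follow from (2).

These bounds come from pointwise bounds on densities. By (ii), each nonempty set among $L,\tilde L$ therefore gives a further factor $C\gamma/R$; the two restrictions concern different coordinates. By Hölder's inequality, taking expectations amounts to replacing $R$ by $\beta$ and $\gamma$ by $1/n$. Each further factor thus becomes $C/k$.

In the first term of (4), indices $3,4$ together with the factor attached to $L$ contribute at most a constant times
$$k^2\beta^2,\qquad k\beta\epsilon^2,\qquad k\epsilon^4$$
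for $|L|=0,1,2$, respectively. The last two quantities are at most $k\epsilon^3$. The same holds for indices $1,2$ and $\tilde L$. So all choices other than $L=\tilde L=\emptyset$ contribute at most $C(\tau k\epsilon^3+k^2\epsilon^6)$.

The second term of (4) is bounded by $Ck\epsilon^3(k\beta+\epsilon^2)^2\le C(\tau k\epsilon^3+k^2\epsilon^6)$. The third is bounded by $Ck^2\epsilon^6$.

*Step 3: the main term.* By (1), what remains is
$$(n)_4E[a(\rho)^2\tilde a(\tilde\rho)^2]=(n)_4\kappa_f^2\kappa_{\tilde f}^2E[\rho^4\tilde\rho^4]+O(\tau^2\beta).$$
Formula (3) with $n'=n-4$ gives $(n)_4(E\rho^4)^2=\tau^2(1+O(1/n))$. It suffices to prove
$$|\operatorname{Cov}(\rho^4,\tilde\rho^4)|\le C\beta^8\epsilon.\tag{5}$$

We use the following case of Witsenhausen's inequality [11]. Take independent copies of a pair of two-valued variables with correlation $\varrho$. Then any function of the first coordinates and any function of the second have correlation at most $|\varrho|$ in absolute value. This follows by expanding both functions in products of the standardized variables.

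For $z,w\le z_0$, (2) shows that $1\{A\le z\}$ and $1\{\tilde A\le w\}$ have absolute correlation at most $C\sqrt{zw}/\phi$. Hence
$$|\operatorname{Cov}(1\{\rho>z\},1\{\tilde\rho>w\})|\le C\phi^{-1}\sqrt{zw\,\mathbb P(\rho>z)\,\mathbb P(\tilde\rho>w)}.$$
Also $\mathbb P(\rho>z)\le C\min(1,\beta/z)^{10}$ by (3). Writing $\rho^4=\int_0^14z^31\{\rho>z\}\,dz$, we get
$$|\operatorname{Cov}(\rho^4,\tilde\rho^4)|\le\frac C\phi\Big(\int_0^1z^{7/2}\min(1,\beta/z)^5dz\Big)^2+Ce^{-cn}\le\frac{C\beta^9}\phi .$$
This is (5). ∎

*Proof of convergence in Theorem 1.* Integrating Lemma 3 and using Lemma 2,
$$E(H_n(x)-H(x))^2\le C\Big(\iint\epsilon\,dQ\,dQ+\sqrt\omega+\omega\Big),\qquad\omega=\frac{k^2}{\tau^2}\iint\epsilon^6\,dQ\,dQ.\tag{6}$$
The first integral tends to zero by dominated convergence. By Lemma 1, and since $\nu\le5$,
$$\iint\epsilon^6\,dQ\,dQ=\int_0^16t^5\,Q\otimes Q(\phi<\beta/t)\,dt\le C\beta^\nu .$$
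Thus $\omega\le Ck^{-2}\beta^{\nu-4}$. This equals $C\Gamma_n^{-2}$ for $d\le5$, and is at most $C\beta$ for $d\ge6$. ∎

### 7.3 Proofs of the lower bounds

Assume (M) and $2\le d\le5$. We identify directions with unit vectors $u$. Fix $x\ne x'$, and let
$$Y_i=X_i-x,\qquad\sigma=k\beta^{(d-1)/2},$$
so that $\tau/\sigma\asymp\Gamma_n$.

We construct a centered statistic that is strongly correlated with $T(x)$ and only weakly with $T(x')$. It is a sum over $r$-tuples of observations. The choice $r=2$ is always available, and $r=3$ is used only when $d\ge4$ and $k$ is bounded.

Take orthonormal vectors $e_1,\dots,e_{r-1}$ orthogonal to $x-x'$, and define centers $w_j$ and scalars $\ell_j$ as follows.

- For $r=2$: $(w_1,w_2)=(e_1,2e_1)$ and $(\ell_1,\ell_2)=(-1,-1)$.
- For $r=3$: $(w_1,w_2,w_3)=(e_1,e_2,2e_1-2e_2)$ and $(\ell_1,\ell_2,\ell_3)=(-1,-1,2)$.

Let $B_j$ be the ball of radius $\eta$ about $w_j$. Let $\mathcal E$ be the set of tuples $(y_1,\dots,y_r)$ whose normalized vectors span an $r$-dimensional volume at most $\delta\beta$. The small constants $\eta$ and $\delta$ are fixed in that order.

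Put $\mathcal E_0=\mathcal E\cap\prod_jB_j$. Since $w_r$ lies in the span of the other centers, $\mathcal E_0$ has Lebesgue measure at least $c\beta^{d-r+1}$.

The bounded functions
$$\chi_j(y)=\frac{1_{B_j}(y)-|\ell_j|^{-d}1_{\ell_jB_j}(y)}{p(x+y)}$$
satisfy, for bounded $h$,
$$E[\chi_j(Y)h(Y)]=\int_{B_j}\big(h(y)-h(\ell_jy)\big)\,dy.\tag{7}$$
Choose disjoint index sets $J_1,\dots,J_r$ of size $\lfloor n/r\rfloor$, and define
$$G=\sum_{i\in J_1\times\dots\times J_r}1_{\mathcal E}(Y_{i_1},\dots,Y_{i_r})\prod_j\chi_j(Y_{i_j}),\qquad N=n^r\beta^{d-r+1}.$$

The set $\mathcal E$ is invariant under rescaling each coordinate. So (7) gives, for any bounded symmetric statistic $S$,
$$E[SG]=\lfloor n/r\rfloor^r\int_{\mathcal E_0}\Delta S\,dy,\tag{8}$$
where
$$\Delta S=\sum_{\theta\in\{0,1\}^r}(-1)^{\theta_1+\dots+\theta_r}E\big[S\mid Y_j=\ell_j^{\theta_j}y_j,\ j\le r\big].$$

**Lemma 4.** *$EG=0$, $EG^2\le CN$ and $EG^4\le C(N+N^2)$.*

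*Proof.* Let $\Lambda$ count the tuples $i$ for which $(Y_{i_1},\dots,Y_{i_r})\in\mathcal E$ and each line $\mathbb RY_{i_j}$ meets $B_j$. Condition on all the lines $\mathbb RY_i$. By (7), $G$ is then a sum of $\Lambda$ distinct products of independent, centered, bounded variables. Its conditional mean is zero and its conditional second moment is at most $C\Lambda$.

A centered variable bounded by $C$ is dominated in convex order by $C$ times a symmetric random sign, and $G^4$ is convex in each variable. Bonami's inequality [2] states that a polynomial $\Pi$ of degree $r$ in independent symmetric signs satisfies $E\Pi^4\le9^r(E\Pi^2)^2$. So the conditional fourth moment is at most $C\Lambda^2$.

By (M), $Y/|Y|$ has a bounded density on the sphere. Any $r-1$ of the centers $w_j$ are linearly independent. Hence, given all but one of its observations, a tuple is counted with probability at most $C\beta^{d-r+1}$. Thus $E\Lambda\le CN$. Of two distinct tuples, the second has an index not in the first, so $E\Lambda^2\le C(N+N^2)$. ∎

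**Lemma 5.** *On $\mathcal E_0$ we have $(-1)^r\Delta T(x)\ge c\beta^{r-1}$.*

*Proof.* Put $U_j=u\cdot y_j$ and $M=\max(|U_1|,|U_2|)$. Let $V$ count the indices $i>r$ with $|u\cdot Y_i|<M$. It is binomial with parameters $n-r$ and $\psi(M)$.

Reflecting $y_1$ or $y_2$ does not change $W_u$. The alternating sum of $Z_u$ over these two reflections is therefore $8\operatorname{sgn}(U_1U_2)I_{12}$.

*Case $r=2$.* Here
$$\Delta T(x)=8\int\operatorname{sgn}(U_1U_2)\,\mathbb P(V\le k-2)\,dQ(u).$$
The angle between $y_1$ and $y_2$ is at most $2\delta\beta$, so $Q(U_1U_2<0)\le\delta\beta$.

Choose $c_0>0$ with $\psi(c_0\beta)\le\beta/4$ for all $u$. When $M\le c_0\beta$, Markov's inequality gives $\mathbb P(V\le k-2)\ge\frac12$. For small $\delta$, we have $M\le c_0\beta$ whenever $|u\cdot y_1|/|y_1|\le c_0\beta/6$. These directions have measure at least $c_1\beta$, with $c_1$ independent of $\delta$. Thus $\Delta T(x)\ge8(c_1/2-2\delta)\beta$, and we take $\delta$ small.

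*Case $r=3$.* Now $I_{12}=1\{V+1\{|U_3|<M\}\le k-2\}$. Comparing $y_3$ with $2y_3$ gives
$$-\Delta T(x)=8\int\operatorname{sgn}(U_1U_2)\,1\{|U_3|<M\le2|U_3|\}\,\mathbb P(V=k-2)\,dQ(u).$$
On $\mathcal E_0$ we can write $y_3=\alpha_1y_1-\alpha_2y_2+v$, where $|v|\le C\delta\beta$ and, for small $\eta$, $|\alpha_j-2|\le0.01$. Near the origin, the density of $(U_1,U_2)$ under $Q$ lies between two positive constants.

If $U_1U_2<0$, then $|U_3|\ge\frac32M-C\delta\beta$. The integrand can thus be negative only when $M\le2C\delta\beta$, which has measure $O(\delta^2\beta^2)$.

If $(U_1,U_2)/\beta$ is within $0.1$ of $(8,5)$, then $5\beta<U_3<7\beta$ for small $\delta$, and the indicator equals one. The mean of $V$ then lies between two positive constants, and $k$ is bounded, so $\mathbb P(V=k-2)\ge c$. These directions contribute at least $c_1\beta^2$, with $c_1$ independent of $\delta$. Taking $\delta$ small completes the proof. ∎

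**Lemma 6.** *If $\Gamma_n$ is bounded, then $\Delta T(x')=o(\beta^{r-1})$ uniformly on $\mathcal E_0$.*

*Proof.* First note that $k\beta^2=\Gamma_n\beta^{(d-1)/2}\to0$.

For each $\theta$, the points $\ell_j^{\theta_j}w_j$ are affinely independent and orthogonal to $x-x'$. For small $\eta$, the vectors $z_j^\theta=x-x'+\ell_j^{\theta_j}y_j$ therefore span an $r$-dimensional volume bounded below. Hence $t_\theta(u)=\max_j|u\cdot z_j^\theta|$ satisfies $Q(t_\theta\le t)\le Ct^r$.

Using only the observations with $i>r$, let $R_u$ be the $k$-th smallest projected distance to $x'$, and let $S_u$ be the sum of the signs of the $k$ nearest. Lemma 2 gives $ES_u^2\le k+Ck^2\beta^2\le Ck$. Formula (3) gives $\mathbb P(R_u\ge t)\le C(\beta/t)^8$ for $t$ in a bounded range.

Consider the alternating sum of $Z_u$ at $x'$. It vanishes if both positions of some observation $j\le r$ are at projected distance greater than $R_u$, since that observation is then never a neighbor. Otherwise $t_\theta(u)\le R_u$ for some $\theta$.

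Inserting $r$ observations changes the sum of signs by at most $2r$, so the alternating sum is always bounded by $C(1+|S_u|)$. By the Cauchy–Schwarz inequality, and since $r\le3$,
$$|\Delta T(x')|\le C\sqrt k\sum_\theta\int\min(1,\beta/t_\theta)^4\,dQ\le C\sqrt k\,\beta^r=o(\beta^{r-1}).\qquad∎$$

*Proof of necessity in Theorem 1(a).* Take $r=2$. By (8) and Lemma 5, $E[T(x)G]\ge cN\beta$. By Lemma 4,
$$\operatorname{Var}T(x)\ge\frac{(E[T(x)G])^2}{EG^2}\ge cN\beta^2=c\sigma^2 .$$
So $\operatorname{Var}H_n(x)\ge c\Gamma_n^{-2}$, and mean square convergence forces $\Gamma_n\to\infty$. ∎

*Proof of Theorem 2.* Take $r=3$ if $d\ge4$ and $k$ is bounded. This includes $d=5$, where $\Gamma_n=k$. Then $N=k^3\beta^{d-5}\ge1$. In the remaining cases take $r=2$. Then $N\ge1$ for $d\le3$, and $N=\Gamma_n^2\ge c$ for $d=4$. Lemma 4 therefore gives $\|G\|_4\le C\sqrt N$ in every case.

Let $S=T(x)-T(x')$ and $\bar S=S-ES$. By (8) and Lemmas 5 and 6, $|E[\bar SG]|\ge cN\beta^{r-1}$. Hölder's inequality gives
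$$\|\bar S\|_{4/3}\ge c\sqrt N\beta^{r-1}=ck^{r/2}\beta^{(d-1)/2}\ge c\sigma .$$
Since $\Gamma_n$ is bounded, (6) gives $\|\bar S\|_2\le C\sigma$. From $\|\bar S\|_{4/3}^2\le\|\bar S\|_1\|\bar S\|_2$ we obtain $\|\bar S\|_1\ge c\sigma$.

The positive and negative parts of $\bar S$ have equal means. Applying the Paley–Zygmund inequality to each gives $\mathbb P(\pm\bar S\ge c\sigma)\ge c$. Divide by $\tau$, and use $ES/\tau=H(x)-H(x')+O(\beta)$ and $\beta=o(1/\Gamma_n)$. All constants are uniform when $(x,x')$ ranges over a compact set of distinct pairs. ∎

*Proof of Corollary 2.* Part (a) holds because $c/\Gamma_n\to\infty$.

For (b), $H$ is continuous, and the set of ordered pairs of distinct points is connected. Its open subset $\{H(x)<H(x')\}$ is nonempty and proper. It therefore has a boundary point, at which the two values of $H$ agree. Theorem 2 holds with a single constant $c$ near that point. Choose there a pair with $0<H(x')-H(x)<c/\sup_n\Gamma_n$. With probability at least $c$ we have $H_n(x)>H_n(x')$, that is, $D_n(x)<D_n(x')$. ∎

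### 7.4 The number of directions

*Proof of Theorem 3.* Given the data, $H_{n,m}(x)$ is an average of $m$ independent variables $Z_f/\tau$ with mean $H_n(x)$. Hence
$$E(H_{n,m}-H)^2=\Big(1-\frac1m\Big)E(H_n-H)^2+\frac1m\int E\Big(\frac{Z_f}\tau-H\Big)^2dQ(f).$$
By Lemma 2, the integral lies between $ck^2/\tau^2$ and $C(1+k^2/\tau^2)$. Since $k^2/\tau^2\asymp n^4/k^6$, both assertions follow. ∎
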